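# A short proof of the maximum principle for geometric mixed constraints under weak regularity and a uniform Lipschitz condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** *Arutyunov, Karamzin, Pereira and Silva announced a maximum principle for the mixed constraint $R(x,u,t)\in C$, with $C$ closed, assuming weak regularity and a properness condition. A one-dimensional example shows that the announced statements are false as printed: some uniformity near the optimal arc is needed. We supply it by a Lipschitz condition, which is weaker than the regularity in a tube that the announcement treats as automatic for regular arcs. Under weak regularity and this condition we give a short direct proof. It needs no properness, applies to every closed $C$, and gives one set of multipliers for which the maximum condition holds over all regular points. The argument uses one penalty functional, Ekeland's principle and one passage to the limit.*

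**Key words:** *Optimal Control, Mixed Constraints, Maximum Principle, Variational Principle*

## 1. Problem statement and basic definitions

We study the problem

$$
\begin{cases}
\varphi(p)+\displaystyle\int_{t_1}^{t_2} f_0(x,u,t)\,dt\to\min,\\
\dot x=f(x,u,t),\quad R(x,u,t)\in C\quad\text{for a.a. } t\in T=[t_1,t_2],\\
p=(x(t_1),x(t_2))\in K.
\end{cases}\tag{1}
$$

The interval $T$ is fixed, and the sets $C\subset\mathbb R^r$, $K\subset\mathbb R^{2n}$ are closed. Arcs $x:T\to\mathbb R^n$ are absolutely continuous, and controls $u:T\to\mathbb R^m$ are measurable and essentially bounded.

The standing assumptions are those of [1]. The function $\varphi$ is $C^1$, and $f,f_0,R$ are $C^1$ in $(x,u)$ for a.a. $t$. On bounded sets these three maps and their derivatives in $(x,u)$ are bounded, measurable in $t$, and continuous in $(x,u)$ uniformly in $t$.

Fix an optimal process $w^*=(x^*,u^*)$, with endpoints $p^*$ and cost $J^*$. Subscripts $x,u,t$ denote partial derivatives, $B(a,\rho)$ is a closed ball, $|E|$ is the measure of $E\subset T$, and $s_+=\max\{s,0\}$. By $N_C$ we mean the limiting normal cone. Put $U(x,t)=\{u:R(x,u,t)\in C\}$. The modulus of surjection at $u\in U(x,t)$ is

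$$
\operatorname{sur}(x,u,t)=\inf\{|\eta R_u(x,u,t)|:\ \eta\in N_C(R(x,u,t)),\ |\eta|=1\},\qquad \inf\emptyset=+\infty .
$$

Since $N_C$ has closed graph, this modulus is lower semicontinuous on the feasible pairs $(x,u)$, for $t$ fixed.

**Definition 1.** A point $u\in U(x,t)$ is *regular* if $\operatorname{sur}(x,u,t)>0$. The regular points form the set $U_{\rm reg}(x,t)$. Those with modulus at least $\varepsilon$ form $U^\varepsilon_{\rm reg}(x,t)$.

**Definition 2.** The arc $x^*$ is *regular in a tube* if, for some $\varepsilon_0,\delta>0$ and a.a. $t$, we have $U(x,t)=U^{\varepsilon_0}_{\rm reg}(x,t)$ for all $x\in B(x^*(t),\delta)$.

Besides basic real and functional analysis, we use three textbook results.

**(F1) Finite-dimensional multiplier rule** [4, Theorems 6.14 and 8.15]. Let $z$ be a local minimizer of $g+q$ subject to $P(z)\in\Omega$. Here $\Omega$ is closed, $g,P$ are $C^1$ near $z$, and $q$ is finite and convex. Suppose that $\eta P'(z)\ne0$ for all nonzero $\eta\in N_\Omega(P(z))$. Then $0\in g'(z)+\partial q(z)+\eta P'(z)$ for some $\eta\in N_\Omega(P(z))$.

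**(F2) Ekeland's principle** [5]. Let $\Phi\ge0$ be continuous on a complete metric space, and let $\Phi(z_0)\le\sigma^2$ with $\sigma>0$. Then some $z$ with $d(z,z_0)\le\sigma$ minimizes $\Phi+\sigma d(\cdot,z)$.

**(F3) Measurability** [6, Ch. III], [4, Ch. 14]. The projection onto $T$ of a Lebesgue$\,\otimes\,$Borel subset of $T\times\mathbb R^d$ is Lebesgue measurable. Call a closed-valued map on $T$ measurable if its graph is such a subset. If its values are nonempty, it has a measurable selection, and its distance from any point is measurable. If they are also compact, its convex hull is measurable, and any Carathéodory function has a measurable pointwise minimizer over it.

## 2. Main results

Let $H(x,u,t,\psi,\lambda)=\langle\psi,f(x,u,t)\rangle-\lambda f_0(x,u,t)$. In expressions such as $H(t)$, $H(u,t)$, $R(t)$ and $U(t)$, the missing arguments are $x^*(t),u^*(t),\psi(t),\lambda$.

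**Theorem 1.** *Let the optimal arc be regular in a tube. Then there are $\lambda\ge0$, an absolutely continuous $\psi:T\to\mathbb R^n$, a function $\eta\in L^\infty(T;\mathbb R^r)$ and $\kappa>0$ with*

$$\eta(t)\in\operatorname{conv}N_C(R(t))\quad\text{a.e.},\tag{2}$$

$$\dot\psi(t)=-H_x(t)+\eta(t)R_x(t)\quad\text{a.e.},\tag{3}$$

$$(\psi(t_1),-\psi(t_2))\in\lambda\varphi'(p^*)+N_K(p^*),\tag{4}$$

$$\max_{u\in U(t)}H(u,t)=H(t)\quad\text{a.e.},\tag{5}$$

$$H_u(t)=\eta(t)R_u(t)\quad\text{a.e.},\tag{6}$$

$$|\eta(t)|\le\kappa(\lambda+|\psi(t)|)\quad\text{a.e.},\tag{7}$$

$$\lambda+|\psi(t)|>0\quad\text{for all } t\in T.\tag{8}$$

This will follow from Theorem 2, which uses the weaker regularity notion of [1].

**Definition 3.** The arc $x^*$ is *weakly regular* if $\operatorname{sur}(x^*(t),u^*(t),t)\ge\varepsilon_0$ for some $\varepsilon_0>0$ and a.a. $t$.

**Note 1 (the statements in [1] need a correction).** All regularity hypotheses in [1] are imposed only at $x=x^*(t)$, and only for a.a. $t$. It is asserted there that regularity of an arc then extends to a tube. However, consider the following problem on $T=[-1,1]$:

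$$
x(-1)\to\min,\qquad \dot x=0,\qquad (x+t^2,\,u)\in C=[0,\infty)\times[-1,1],\qquad K=\mathbb R^2 .
$$

The admissible arcs are the nonnegative constants, so $x^*=u^*=0$ is optimal. For $t\neq0$ the first constraint is inactive, and every point of $U(t)=[-1,1]$ has modulus at least $1$.

The properness Condition P) of [1] asks that the modulus stay bounded below when a constraint $|u-u_0|\le\alpha$ is added, for regular $u_0$ and all small $\alpha$. It holds here, because at most one of the two constraints on $u$ is then active at any point. Thus the hypotheses of Theorems 1 and 2 of [1] are satisfied.

Yet (2) and (3) make $\psi$ constant, while (4) reads $\psi(-1)=\lambda$, $\psi(1)=0$. This contradicts (8). The hypotheses fail to detect the state constraint $x(0)\ge0$.

We exclude such hidden state constraints as follows. For a set-valued map $W(x,t)\subset\mathbb R^m$ and $k,\rho>0$, consider the controls at which a Lipschitz estimate fails:

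$$
Z(W,k,\rho;t)=\bigl\{u:\ \exists\,x,y\in B(x^*(t),\rho)\ \text{with}\ u\in W(y,t),\ \operatorname{dist}(u,W(x,t))>k|x-y|\bigr\}.
$$

Say that $W$ is *$(k,\rho)$-Lipschitz at $(v,t)$* if $\operatorname{dist}(v,Z(W,k,\rho;t))\ge\rho$. This is the usual Aubin property with specified constants. It persists when $k$ increases or $\rho$ decreases.

**Condition L).** There are $k,\delta>0$ and a map $V(x,t)\subset U(x,t)$, with $\operatorname{gph}V(\cdot,t)$ closed and measurable in $t$, such that for a.a. $t$ we have $u^*(t)\in V(x^*(t),t)$ and $V$ is $(k,\delta)$-Lipschitz at $(u^*(t),t)$.

**Theorem 2.** *Let the optimal arc be weakly regular, and let Condition L) hold. Then there are $\lambda,\psi,\eta,\kappa$ as in Theorem 1 that satisfy (2)–(4), (6)–(8) and*

$$
\max_{u\in\operatorname{cl}U_{\rm reg}(t)}H(u,t)=H(t)\quad\text{a.e.}\tag{9}
$$

*In particular, the same multipliers satisfy the maximum condition over $\operatorname{cl}U^\varepsilon_{\rm reg}(t)$ for every $\varepsilon\in(0,\varepsilon_0)$.*

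We need one known fact, that regularity implies the Aubin property (see [7, Section 3.5] and [8, Theorem 4.10]). Its proof is included.

**Lemma 1.** *Fix $t$ and $v$. Suppose that $\operatorname{sur}\ge\varepsilon>0$ and $|R_x|\le\ell$ at all feasible pairs in $B(x^*(t),\delta)\times B(v,\delta)$. Then, for every $k>\ell/\varepsilon$, the map $U$ is $(k,\rho)$-Lipschitz at $(v,t)$ with $\rho=\delta/(3+2k)$.*

*Proof.* Let $x,y\in B(x^*(t),\rho)$ and $u\in U(y,t)\cap B(v,\rho)$. Choose a feasible pair $(y',u')$ that minimizes $|y'-x|+|u'-u|/k$. The minimum is at most $|y-x|\le2\rho$, so $(y',u')$ lies in the given neighbourhood.

If $y'\ne x$, then (F1) gives $\eta\in N_C(R(y',u',t))$ with $|\eta R_x|=1$ and $|\eta R_u|\le1/k$. This yields $1\le\ell|\eta|\le\ell/(k\varepsilon)<1$, which is absurd. Hence $y'=x$ and $|u'-u|\le k|x-y|$. ∎

**Note 2.** Condition L) holds in each of the following cases.

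(a) For some $\delta>0$, the modulus has a positive lower bound on the feasible pairs in $B(w^*(t),\delta)$, uniformly for a.a. $t$. Take $V=U$ and apply Lemma 1. This covers regularity in a tube, so **Theorem 2 implies Theorem 1**. By compactness and the closed graph of $N_C$, it also covers the case where $R,R_u$ are continuous and all points of $U(t)$ are regular for *every* $t$.

(b) The properness estimate at $u^*$ holds in a tube. That is, for some measurable $\alpha(t)\in(0,1]$, the modulus of the system $R(x,u,t)\in C$, $u\in B(u^*(t),\alpha(t))$ has a uniform positive lower bound at its feasible pairs with $x\in B(x^*(t),\delta)$. Let $V$ be the solution map of this system and apply Lemma 1 to it. The radius $\alpha(t)$ need not stay away from zero.

(c) On a closed tube about $x^*$ there is a feedback $\omega(x,t)\in U(x,t)$ with $\omega(x^*(t),t)=u^*(t)$, measurable in $t$ and uniformly Lipschitz in $x$. Take $V=\{\omega\}$ on the tube and $V=\emptyset$ off it. This covers every $R$ independent of $x$, including the example $ut\le0$, $u^*(t)=-t$ of [1].

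### Proof of Theorem 2

We impose the mixed constraint on an independent copy $y$ of the state and penalize $x-y$. A second penalty keeps the control away from the points where the Lipschitz estimate fails.

**Step 1. Localization.** We begin with measurability. Let $\operatorname{gph}W(\cdot,t)$ be nonempty, closed and measurable in $t$, and let $g(x,u,t)$ be the distance from $(x,u)$ to it. The last two conditions in the definition of $Z$ read

$$
g(y,u,t)=0,\qquad \min_{|e|\le1}g(x,\,u+k|x-y|e,\,t)>0 .
$$

Both involve Carathéodory functions. By the projection theorem, $\operatorname{dist}(v(t),Z(W,k,\rho;t))$ is therefore measurable for every measurable $v$. So all the objects constructed in this step are measurable in $t$.

Let $\ell$ bound $|R_x|$ on $B(x^*(t),1)\times B(u^*(t),1)$ for a.a. $t$. Increase $k$ in Condition L) so that $k>2\ell/\varepsilon_0$. For integers $i\ge\max\{k,\,1/\delta,\,\|u^*\|_\infty+1\}$, set

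$$
U_i(\cdot,t)=\begin{cases}U(\cdot,t)&\text{if $U$ is $(k,1/i)$-Lipschitz at }(u^*(t),t),\\ V(\cdot,t)&\text{otherwise.}\end{cases}
$$

In both cases $U_i$ is $(k,1/i)$-Lipschitz at $(u^*(t),t)$. Weak regularity, semicontinuity of the modulus and Lemma 1 show that

$$
\text{for a.a. } t,\qquad U_i(\cdot,t)=U(\cdot,t)\ \text{ for all large } i.\tag{10}
$$

Define

$$
\begin{aligned}
S_i(t)&=\{(y,u):\ u\in U_i(y,t),\ |y-x^*(t)|\le1/i,\ |u|\le i+2\},\\
Z_i(t)&=Z(U_i,i,1/i;t)\cup\{u:|u|\ge i\},\\
b_i(u,t)&=\bigl(1-2i\operatorname{dist}(u,Z_i(t))\bigr)_+ .
\end{aligned}
$$

The set $S_i(t)$ is compact, contains $w^*(t)$, and has diameter at most $d_i=2i+6$. The function $b_i(\cdot,t)$ is $2i$-Lipschitz and equals $1$ on $Z_i(t)$.

Call $v\in U_i(x^*(t),t)$ *$i$-good* if $\operatorname{dist}(v,Z_i(t))\ge1/i$. For such $v$, the function $b_i(\cdot,t)$ vanishes on $B(v,1/(2i))$. The point $u^*(t)$ is $i$-good.

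Let $L_i\ge1$ be both a bound and a Lipschitz constant in $(x,u)$ for $f$ and $H$ on $B(x^*(t),1)\times B(0,i+2)$. It is to be valid for a.a. $t$, all $\lambda\in[0,1]$ and all $|\psi|\le1+|T|^{1/2}$. Let $L$ be such a constant on $B(x^*(t),1)\times B(u^*(t),1)$. Put

$$
M_i=2L_i+d_i+1,\qquad A_i=2(1+i)(L_i+2iM_i+1),\qquad A=2(1+k)(L+1),
$$

$$
\rho_i=\frac1{6i^2},\qquad \sigma_i=\frac{2^{-i}\rho_i}{A_i^2}.
$$

**Step 2. The penalized problem.** Fix $i$. Consider the pairs $(p,w)$, where $p=(x_1,x_2)\in K$ and $w=(y,u)$ is a measurable selection of $S_i$. They form a complete space under the metric $|p-p'|+\|w-w'\|_{L^1}$. For each pair set

$$
x(t)=x_1+\int_{t_1}^tf(w(s),s)\,ds,\qquad J=\varphi(p)+\int_Tf_0(w(t),t)\,dt,
$$

$$
D=\Bigl((J-J^*+\sigma_i^2)_+^2+|x(t_2)-x_2|^2+\int_T|x-y|^2dt\Bigr)^{1/2}.
$$

We always have $D>0$. Otherwise $(x,u)$ would be admissible in (1), with cost below $J^*$.

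The functional $\Phi=D+M_i\int_Tb_i(u(t),t)\,dt$ is continuous and nonnegative, and $\Phi(p^*,w^*)=\sigma_i^2$. From now on, $(p,w)$ is the point given by (F2), within distance $\sigma_i$ of $(p^*,w^*)$. With $E_i=\{t:|w(t)-w^*(t)|\ge\rho_i\}$, we have

$$
\|x-x^*\|_\infty\le L_i\sigma_i\le\rho_i,\qquad |E_i|\le\sigma_i/\rho_i=2^{-i}/A_i^2 .\tag{11}
$$

Define

$$
\lambda=\frac{(J-J^*+\sigma_i^2)_+}{D},\qquad \mu=\frac{x-y}{D},\qquad \psi(t)=\frac{x_2-x(t_2)}{D}-\int_t^{t_2}\mu\,ds .
$$

Then $\dot\psi=\mu$ and

$$
\lambda^2+|\psi(t_2)|^2+\|\mu\|_{L^2}^2=1.\tag{12}
$$

In particular, $\lambda\le1$ and $|\psi|\le1+|T|^{1/2}$.

For fixed $w$, the function $D$ is $C^1$ in $p$, with gradient $\lambda\varphi'(p)-(\psi(t_1),-\psi(t_2))$. So (F1) gives

$$
(\psi(t_1),-\psi(t_2))\in\lambda\varphi'(p)+N_K(p)+B(0,\sigma_i).\tag{13}
$$

We claim that, for a.a. $t$, the point $w(t)$ minimizes over $(\xi,v)\in S_i(t)$ the function

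$$
F(\xi,v,t)=-H(\xi,v,t,\psi(t),\lambda)+\frac{|\xi-x(t)|^2}{2D}+M_ib_i(v,t)+\sigma_i|(\xi,v)-w(t)|.\tag{14}
$$

Let $w'=(y',u')$ be a measurable pointwise minimizer of $F$. Replace $w$ by $w'$ on a measurable set $E$, and let $D'$ be the new value of $D$. The increments $\Delta J$ and $\|\Delta x\|_\infty$ are $O(|E|)$. Expand the squares, using $(s+h)_+^2\le(s_++h)^2$:

$$
\begin{aligned}
D'-D\le\frac{D'^2-D^2}{2D}\le{}&\lambda\Delta J-\langle\psi(t_2),\Delta x(t_2)\rangle+\int_T\langle\dot\psi,\Delta x\rangle\,dt\\
&+\int_E\frac{|y'-x|^2-|y-x|^2}{2D}\,dt+O(|E|^2).
\end{aligned}
$$

After integration by parts, the first three terms on the right sum to $\int_E[H(w,t,\psi,\lambda)-H(w',t,\psi,\lambda)]\,dt$. The minimality in (F2) therefore gives

$$
0\le\int_E\bigl[F(w'(t),t)-F(w(t),t)\bigr]dt+O(|E|^2).
$$

If the integrand were below some $-\gamma<0$ on a set of positive measure, a small subset $E$ of that set would violate this inequality. The claim follows.

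**Step 3. Two comparisons.** Fix a time $t$ at which the claim and the properties of Step 1 hold.

First, let $v$ be $i$-good. Since $v\notin Z_i(t)$, by (11) there is $v'\in U_i(x(t),t)$ with $|v'-v|\le i\rho_i<1/(2i)$. Then $(x(t),v')\in S_i(t)$ and $b_i(v',t)=0$. Comparing this point with $w(t)$ in (14) gives

$$
H(x(t),v',t,\psi(t),\lambda)+M_ib_i(u(t),t)\le H(w(t),t,\psi(t),\lambda)+\sigma_id_i .\tag{15}
$$

Taking $v=u^*(t)$, we get $M_ib_i(u(t),t)\le2L_i+d_i<M_i$. Hence $u(t)\notin Z_i(t)$.

Consequently $U_i(x(t),t)$ has a point $\hat u$ nearest to $u(t)$, and $|\hat u-u(t)|\le i|x(t)-y(t)|\le2$. Since $|u(t)|<i$, the pair $(x(t),\hat u)$ lies in $S_i(t)$. Comparing it with $w(t)$ in (14) gives

$$
\frac{|x(t)-y(t)|^2}{2D}\le(L_i+2iM_i+1)(1+i)\,|x(t)-y(t)| .
$$

If $t\notin E_i$, the $(k,1/i)$-Lipschitz property gives the better estimate $|\hat u-u(t)|\le k|x(t)-y(t)|\le2k\rho_i$. Then both $u(t)$ and $\hat u$ lie within $(1+2k)\rho_i\le1/(2i)$ of $u^*(t)$, where $b_i$ vanishes. The same comparison now holds with the constant $(L+1)(1+k)$. Thus

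$$
|\mu|\le A_i\ \text{ a.e. on } T,\qquad |\mu|\le A\ \text{ a.e. on } T\setminus E_i .\tag{16}
$$

**Step 4. The limit.** Attach the index $i$ to the objects of Step 2. By (12), along a subsequence, $\lambda_i\to\lambda\ge0$, the vectors $\psi_i(t_2)$ converge, and $\mu_i$ converges weakly in $L^2$. Hence $\psi_i\to\psi$ pointwise, where $\psi$ is absolutely continuous and $\dot\psi$ is the weak limit of $\mu_i$. Since $N_K$ has closed graph, (13) gives (4).

By (11), $\sum|E_i|<\infty$, so a.a. $t$ lie in only finitely many $E_i$. Fix such a $t$ at which weak regularity, (10) and Step 3 for all $i$ also hold. Then $w_i(t)\to w^*(t)$.

*Maximum condition.* Let $v\in U_{\rm reg}(t)$. By semicontinuity of the modulus, Lemma 1 and (10), the point $v$ is $i$-good for all large $i$. Drop the nonnegative term $M_ib_i$ in (15) and pass to the limit. This gives $H(v,t)\le H(t)$. Since $H$ is continuous in $v$ and $u^*(t)$ is regular, (9) follows.

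*Adjoint equation.* For large $i$, the set $S_i(t)$ coincides near $w_i(t)$ with $\{(\xi,v):R(\xi,v,t)\in C\}$. Also $b_i(\cdot,t)$ vanishes near $u_i(t)$, and $\operatorname{sur}(w_i(t),t)\ge\varepsilon_0/2$. Applying (F1) to (14), we find $\eta_i\in N_C(R(w_i(t),t))$ with

$$
|\mu_i(t)+H_x-\eta_iR_x|\le\sigma_i,\qquad |H_u-\eta_iR_u|\le\sigma_i ,
$$

where the derivatives are taken at $w_i(t),t,\psi_i(t),\lambda_i$.

The second inequality and the bound on the modulus show that the $\eta_i$ are bounded. Their cluster points lie in

$$
\Lambda(t)=\{\eta\in N_C(R(t)):\ \eta R_u(t)=H_u(t)\}.
$$

This set is thus nonempty. It is closed, and by weak regularity it lies in $B(0,|H_u(t)|/\varepsilon_0)$. The first inequality now gives

$$
\operatorname{dist}\bigl(\mu_i(t),\,-H_x(t)+\Lambda(t)R_x(t)\bigr)\to0\quad\text{a.e.}\tag{17}
$$

By Mazur's lemma, convex combinations of the tails of $(\mu_i)$ converge to $\dot\psi$ in $L^2$, and a subsequence converges a.e. Hence

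$$
\dot\psi(t)\in-H_x(t)+(\operatorname{conv}\Lambda(t))R_x(t)\quad\text{a.e.}
$$

The map $\Lambda$ is measurable, because $N_C$ has closed graph. So (F3) provides a measurable $\eta(t)\in\operatorname{conv}\Lambda(t)$ satisfying (3).

Every point of $\operatorname{conv}\Lambda(t)$ satisfies (2) and (6) and has norm at most $|H_u(t)|/\varepsilon_0$. Thus $\eta\in L^\infty$, and (7) holds for any

$$
\kappa>\varepsilon_0^{-1}\operatorname*{ess\,sup}_{t\in T}\bigl(|f_u(t)|+|(f_0)_u(t)|\bigr).
$$

*Nontriviality.* Suppose that $\lambda=0$ and that $\psi$ vanishes at some point. By (3), (7) and Gronwall's inequality, $\psi\equiv0$. Then $H_x(t)=0$ and $\Lambda(t)=\{0\}$, so (17) gives $\mu_i\to0$ a.e. By (11), (16) and dominated convergence,

$$
\|\mu_i\|_{L^2}^2\le\int_T\min\{|\mu_i|,A\}^2dt+A_i^2|E_i|\to0 .
$$

All three terms in (12) then tend to zero, which is impossible. This proves (8) and the theorem. ∎

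The free-time version follows by the classical change of time. Now $p=(x_1,x_2,t_1,t_2)$, the set $K\subset\mathbb R^{2n+2}$ is closed, and $T=[t_1,t_2]$ denotes the optimal interval.

**Theorem 3.** *Let $f,f_0,R$ be $C^1$ and let the optimal arc be weakly regular. Assume Condition L) with the pair $(x,\tau)$ as the state, that is, for a map $V(x,\tau,t)\subset U(x,\tau)$ and the reference arc $(x^*(t),t)$. Then there are $\lambda,\psi,\eta,\kappa$ satisfying (2), (3), (6)–(9), and an absolutely continuous function $h$ with*

$$
h(t)=\max_{u\in\operatorname{cl}U_{\rm reg}(t)}H(u,t),\qquad \dot h(t)=H_t(t)-\eta(t)R_t(t)\quad\text{a.e.},
$$

$$
(\psi(t_1),-\psi(t_2),-h(t_1),h(t_2))\in\lambda\varphi'(p^*)+N_K(p^*).
$$

*Proof.* On the fixed interval $T$, introduce a free scalar control $\theta$ and the system

$$
\dot x=e^\theta f(x,u,\tau),\qquad\dot\tau=e^\theta,\qquad R(x,u,\tau)\in C .
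$$

Use the running cost $e^\theta f_0(x,u,\tau)$, and let the endpoint values of $\tau$ replace the end times in $\varphi$ and $K$. The bi-Lipschitz substitution $t\mapsto\tau(t)$ turns each admissible process into one for the free-time problem, with the same cost. So $x=x^*$, $\tau=t$, $u=u^*$, $\theta=0$ is optimal.

The moduli are unchanged and $V\times\mathbb R$ satisfies Condition L), so Theorem 2 applies. Write $-h$ for the adjoint variable of $\tau$. The Hamiltonian is then $e^\theta(H-h)$, and the $\theta$-component of (6) gives $h(t)=H(t)$ a.e.

It follows that $|h|\le\mathrm{const}\cdot(\lambda+|\psi|)$ a.e., and by continuity everywhere. Therefore $h$ can be removed from (7) and (8). The other assertions are the remaining conclusions of Theorem 2, written in components. ∎

## 3. Concluding remarks

1. Theorems 1–3 correspond to the theorems with the same numbers in [1], which extend results of [3] for convex $C$. We have added uniformity near the optimal arc. Note 1 shows that some addition is unavoidable, although we do not claim that Condition L) is the weakest possible. In return, Theorem 1 needs no bound on $U(t)$, Theorems 2 and 3 need no Condition P), and the multipliers do not depend on $\varepsilon$. Note 1 concerns the wording of [1]. We have not had access to the full version [2] and make no claim about its formulations.

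2. The proof outlined in [1] first treats regular arcs and then approximates a weakly regular problem by regular ones. This involves the extra constraint $|u-u_0|\le\alpha$, which can destroy regularity. That is why properness is assumed there, and then verified for convex, semi-algebraic or Whitney stratifiable sets. Here the penalty $b_i$ does the localization. The multiplier rule is applied to (14) only where this penalty vanishes and the artificial bounds are inactive, so no geometry of $C$ enters.

3. The closest other results are those of Clarke and de Pinho [9] and of Li and Ye [10]. They treat general closed constraints, also with nonsmooth data, by reduction to Clarke's stratified necessary conditions for differential inclusions [7]. They too assume uniformity in a tube, and their maximum condition holds within a prescribed radius. The idea of extending the Weierstrass condition to all points where the dynamics have the Aubin property is found in Ioffe's work on differential inclusions [11]. The proof above uses no earlier necessary conditions for dynamic problems, no relaxation, and no existence or approximation theorem for trajectories.

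4. Several devices are borrowed. An independent copy of the state is the decoupling idea of Clarke [12], see also [13]. Applying Ekeland's principle to a positive residual with a shifted cost goes back to Clarke [14], and the square-root form is standard, see [15]. What this note adds is their combination with the penalty $b_i$ and the two comparisons of Step 3. These comparisons give both nontriviality and the maximum condition.

5. For other proofs under regular mixed constraints, see [16], which uses penalty functions, and [17], which uses a change of time. Nonregular constraints are studied in [18, 19].
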